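# How Far Over-estimation Can Be Improved: Lower Bounds for Max–Min Fair Allocation with Positive Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Ko, Chen, Cheng, Hon and Liao gave a $\frac{c}{1-\epsilon}$-approximation for max–min fair allocation when all utilities are positive and the utilities of each resource differ by a factor of at most $c$. Their motivating example is a five-point rating scale. We determine the exact approximation threshold, assuming P ≠ NP, for utilities in $\{1,\dots,k\}$ and every $3\le k\le 10$. It is $4/3$ for $k=3,4,5$, $3/2$ for $k=6,7$, $8/5$ for $k=8,9$, and $5/3$ for $k=10$. For $k=9,10$, the threshold is strictly smaller than the integrality gap of the configuration LP. For arbitrary positive utilities and every fixed $c>1$, we show that any ratio below $\frac{2c}{c+1}$ is NP-hard to achieve. On the other hand, ratio $c-\alpha(c-1)$ is achievable in expected polynomial time, where $\alpha>0$ is an absolute constant.

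**Keywords** Max–min allocation · Hardness of approximation · Configuration LP · Local search

## 1 Introduction

When people are asked what indivisible goods are worth to them, they often answer on a short scale, and their answers for a given good often lie within a small factor of each other. It is natural to ask how much easier fair allocation becomes under these conditions.

In the max–min fair allocation problem, $P$ is a set of $m$ players and $R$ is a set of $n$ resources. Player $p$ has a rational utility $v_{p,r}\ge0$ for resource $r$, and $v_p(S)=\sum_{r\in S}v_{p,r}$. We seek disjoint bundles $S_p$ that maximize the *value* $\min_p v_p(S_p)$. The optimal value is denoted by OPT. A $\rho$-approximation algorithm finds an allocation of value at least $\mathrm{OPT}/\rho$.

An instance has *ratio at most $c$* if $0<v_{p,r}\le c\,v_{q,r}$ for all players $p,q$ and resources $r$. It is *on the $k$-point scale* if all utilities belong to $\{1,\dots,k\}$. We write $x^+=\max\{x,0\}$.

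### 1.1 Prior Studies

The general problem has an $O(n^\epsilon)$-approximation for every fixed $\epsilon>0$ [4]. Ratios below 2 are NP-hard [3], and polylogarithmic ratios are impossible in polynomial time under the Almost-Exponential Time Hypothesis [1]. The configuration LP has integrality gap $\Omega(\sqrt m)$ [2]. All three lower bounds use zero utilities. In the restricted case, where $v_{p,r}\in\{0,v_r\}$, ratio $4+\delta$ is achievable [5, 6].

For instances of ratio at most $c$, Ko et al. [11] replace the utilities of each resource by their maximum and apply Woeginger's approximation scheme for identical players [17]. This *over-estimation* gives ratio $c/(1-\epsilon)$, which is about 5 on the five-point scale. They ask whether their ratios can be improved.

For small sets of utilities, Fitzsimmons et al. [8] proved APX-hardness for any three distinct non-negative values. They also review the known exact algorithms for utilities in $\{1,k\}$, which cover the two-point scale. Vu et al. [16] gave a $\sqrt{3/2}$-approximation for two common positive values. We know of no earlier matching bounds for a $k$-point scale with $k\ge3$.

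### 1.2 Our Contribution

Our first lower bound holds for every $c$.

**Theorem 1** *For every fixed $c>1$ and $\rho<\frac{2c}{c+1}$, it is NP-hard to compute a $\rho$-approximation on instances of ratio at most $c$.*

Our main result is a lower bound for rating scales that is exactly tight up to ten points. For $k\ge3$, define
$$\rho_k=\max\left\{\frac43,\ \frac{2\lfloor k/2\rfloor}{\lfloor k/2\rfloor+1}\right\}.$$

**Theorem 2** *For every $k\ge3$ and $\rho<\rho_k$, it is NP-hard to compute a $\rho$-approximation on the $k$-point scale. For $3\le k\le10$, there is a deterministic polynomial-time $\rho_k$-approximation algorithm.*

One might hope to strengthen Theorem 1 and prove that over-estimation is optimal, at least asymptotically as $c\to1$. The next result rules this out.

**Theorem 3** *There is an absolute constant $\alpha>0$ such that, for every fixed $c>1$, instances of ratio at most $c$ admit a $(c-\alpha(c-1))$-approximation in expected polynomial time.*

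Thus, as $c\to1$, the fraction of the excess $c-1$ that can be removed lies between $\alpha$ and $1/2+o(1)$, unless NP has efficient randomized algorithms. Table 1 summarizes the results.

**Table 1** Approximation ratios for positive utilities

| Utilities | Ratio from [11] | NP-hard below | Ratio in this paper |
|---|---|---|---|
| $k$-point scale, $k=3,4,5$ | $k+\epsilon$ | $4/3$ | $4/3$ |
| $k$-point scale, $k=6,7$ | $k+\epsilon$ | $3/2$ | $3/2$ |
| $k$-point scale, $k=8,9$ | $k+\epsilon$ | $8/5$ | $8/5$ |
| 10-point scale | $10+\epsilon$ | $5/3$ | $5/3$ |
| Ratio at most $c$, fixed $c>1$ | $c+\epsilon$ | $2c/(c+1)$ | $c-\alpha(c-1)$, randomized |

The reductions put new utilities on the gadget of Lenstra et al. [12], which was also used in [3]. Most of the work lies in the algorithms. For Theorem 2, we minimize the *number* of resources needed to reach a target. We use rounding in the style of Shmoys and Tardos [15] and, where the LP is too weak, a non-oblivious local search in the sense of [10]. Theorem 3 uses the bit-by-bit rounding of [13] and a discrepancy bound of Harvey [9]. Feige [7] earlier applied the local lemma repeatedly to the restricted case. We have not optimized $\alpha$ or the running times.

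Section 2 contains the lower bounds. Sections 3 and 4 give the algorithms of Theorems 2 and 3. Section 5 lists open questions.

## 2 Lower Bounds for Positive Utilities

### 2.1 Hardness

We reduce from three-dimensional matching. The input consists of disjoint sets $X,Y,Z$ of size $q$ and $m$ triples in $X\times Y\times Z$. We may assume that each $x\in X$ lies in $d_x\ge1$ triples.

Create one player per triple and one *small* resource per element of $Y\cup Z$. For each $x\in X$, create $d_x-1$ *large* resources, making $m-q$ in total. Player $(x,y,z)$ *likes* $y$, $z$ and the large resources of $x$. A player is *content* if it holds a large resource that it likes, or both small resources that it likes.

**Lemma 1** *There are $q$ disjoint triples if and only if all players can be made content.*

*Proof* Given $q$ disjoint triples, give these players their small resources and give every other player a large resource that it likes. Conversely, suppose all players are content. For each $x$, one of its $d_x$ players has no large resource of $x$, and so holds both of its small resources. These $q$ triples are disjoint. □

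*Proof of Theorem 1* By decreasing $c$ slightly, we may assume that it is rational. Give weight 2 to large resources and weight 1 to small ones. The utility of a resource is $c$ times its weight for players who like it, and its weight for the others. If there are $q$ disjoint triples, then $\mathrm{OPT}\ge2c$.

Suppose every player gets more than $c+1$. Then every bundle has weight at least 2. The total weight is $2m$, so every bundle consists of one large or two small resources. Such a bundle is worth at most $c+1$ to a player who is not content. By Lemma 1, it is NP-hard to distinguish $\mathrm{OPT}\ge2c$ from $\mathrm{OPT}\le c+1$. □

*Proof of the lower bound in Theorem 2* First let $t=\lfloor k/2\rfloor\ge2$. Liked large resources are worth $2t$, liked small resources are worth $t$, and all other utilities are 1. If there are $q$ disjoint triples, then $\mathrm{OPT}\ge2t$.

Suppose every player gets at least $t+2$. Since $n=m+q$, at least $m-q$ players hold a single resource, which must be a liked large one. This exhausts the large resources. The other $q$ players must each hold exactly two small resources and like both. So all players are content, and we obtain the gap $2t/(t+1)$.

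For $k=3$, let liked large resources be worth 3 and liked small resources be worth 2. Add $m-q$ extra resources, and set all remaining utilities to 1. Given $q$ disjoint triples, we reach value 4 by adding an extra resource to each large one. Conversely, suppose every player gets at least 4. Since $n=2m$, every player holds exactly two resources. Two resources are worth at most 3 to a player who is not content. This gives the gap $4/3$. □

### 2.2 The Configuration LP

A *configuration* of $p$ for target $T$ is a set $C$ with $v_p(C)\ge T$. The configuration LP asks for a probability distribution on the configurations of each player such that every resource is used at most once in expectation. The following example adapts the one in [2].

**Proposition 1** *For every integer $j\ge2$, the configuration LP has integrality gap at least $j^2/(2j-1)$ on the $j^2$-point scale.*

*Proof* The players are $p_i$ and $q_{i,l}$ for $1\le i,l\le j$. The resources are as follows, with all unspecified utilities equal to 1:

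- $j-1$ large resources, worth $j^2$ to every $p_i$;
- resources $r_{i,l}$, worth $j$ to $p_i$ and $j^2$ to $q_{i,l}$;
- resources $s_i$, worth $j^2$ to $q_{i,1},\dots,q_{i,j}$.

Let $p_i$ choose uniformly among the $j-1$ large resources and the set $\{r_{i,1},\dots,r_{i,j}\}$. Let $q_{i,l}$ choose $s_i$ with probability $1/j$ and $r_{i,l}$ otherwise. This solves the LP for $T=j^2$.

Suppose an allocation has value at least $2j$. Since $n=m+j-1$, no player holds more than $j$ resources. Hence each $q_{i,l}$ holds $r_{i,l}$ or $s_i$, so $p_i$ holds at most one of $r_{i,1},\dots,r_{i,j}$. Some $p_i$ has no large resource and therefore gets at most $2j-1$, a contradiction. □

For $j=3$, the gap is at least $9/5$, which exceeds both $\rho_9$ and $\rho_{10}$.

## 3 Resources are Rated on a Scale of at Most Ten Points

### 3.1 Costs and Rounding

Call a pair of integers $(T,\theta)$ *attainable* on a scale if a deterministic polynomial-time algorithm finds an allocation of value at least $\theta$ whenever $\mathrm{OPT}\ge T$. An attainable pair remains attainable on every shorter scale.

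Given $\theta$, define
$$\mathrm{cost}_p(S)=\min_{S'\subseteq S}\big(|S'|+(\theta-v_p(S'))^+\big).$$
Every resource is worth at least 1 to every player. It therefore suffices to find disjoint sets $S_p$ with $\sum_p\mathrm{cost}_p(S_p)\le n$. Each player then keeps its minimizing subset and completes it with arbitrary resources.

We use a standard consequence of the integrality of network flows (compare [15]).

**Lemma 2** *Let $x_{p,r}\ge0$ satisfy $\sum_px_{p,r}\le1$ for all $r$, and let each player $p$ have a laminar family $\mathcal F_p$ of subsets of $R$. In polynomial time, $x$ can be written as a convex combination of families of disjoint bundles $(S_p)$. In each family, $|S_p\cap A|$ is the floor or ceiling of $\sum_{r\in A}x_{p,r}$ for all $p$ and all $A\in\mathcal F_p$.*

Suppose $\mathrm{OPT}\ge T\ge1$. The configuration LP can be solved exactly in polynomial time, since dual separation is a knapsack problem with small integer values. Apply Lemma 2 to the marginals of the solution, taking $\mathcal F_p$ to be the chain of sets $\{r:v_{p,r}\ge a\}$.

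Fix a player $p$. Let $C$ be its random configuration and $S$ its random rounded bundle. For a set $A$, let $N_a(A)$ count the resources in $A$ worth at least $a$ to $p$. Thus $|A|=N_1(A)$ and $v_p(A)=\sum_aN_a(A)$.

Put $\nu_a=\mathbb E\,N_a(C)$. Then $N_a(S)$ has mean $\nu_a$ and takes only the values $\lfloor\nu_a\rfloor$ and $\lceil\nu_a\rceil$. Consequently, for every integer $i$,
$$\mathbb E\min\{N_a(S),i\}=\min\{\nu_a,i\}\ge\mathbb E\min\{N_a(C),i\}.\tag{1}$$
The values $\nu_1$ of all players sum to at most $n$. So $(T,\theta)$ is attainable if we can prove, for each player, that
$$\mathbb E\,\mathrm{cost}_p(S)\le\nu_1.\tag{2}$$
The algorithm simply takes the cheapest family in the convex combination.

### 3.2 Small Targets

We write $u_1\ge u_2$ for the two largest utilities to $p$ in the set under discussion.

**Lemma 3** *The pairs $(1,1)$, $(2,2)$, $(3,3)$, $(5,4)$ and $(7,5)$ are attainable on every scale.*

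*Proof* Each pair satisfies $T>\theta^2/4$. The cost of a nonempty set is at most
$$F=1+(\theta-u_1)^+=\theta-\sum_{a=2}^{\theta}\min\{N_a,1\}.$$
A set of $j\ge1$ resources with $F>j$ has $u_1\le\theta-j$, so its utility is at most $j(\theta-j)<T$. Hence $F(C)\le|C|$. By (1), $\mathbb E F(S)\le\mathbb E F(C)\le\nu_1$. □

**Lemma 4** *In each column below, $(T,\theta)$ is attainable on the $k$-point scale.*

| $k$ | 5 | 5 | 5 | 7 | 7 | 9 | 10 | 10 | 10 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $T$ | 6 | 7 | 9 | 8 | 11 | 10 | 11 | 12 | 13 | 16 |
| $\theta$ | 5 | 6 | 7 | 6 | 8 | 7 | 7 | 8 | 9 | 10 |
| $t_2$ | 2 | 2 | 3 | 2 | 3 | 2 | 2 | 3 | 3 | 4 |

*Proof* Put $t_1=\theta-t_2$. Since $T>k$, both $C$ and $S$ have at least two resources. The cost of such a set is at most
$$\begin{aligned}F&=2+(t_1-u_1)^++(t_2-u_2)^+-\mathbf 1[u_1\ge\theta]\\&=\theta-\sum_{a=2}^{t_2}\min\{N_a,2\}-\sum_{a=t_2+1}^{t_1}\min\{N_a,1\}-\min\{N_\theta,1\}.\end{aligned}$$
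By (1), it again suffices to prove $F(C)\le|C|$. We bound the utility $v$ of a set of $j\ge2$ resources with $F\ge j+1$.

- If $u_2\ge t_2$, then $u_1\le t_1+1-j$. So $v\le ju_1\le(t_1+1)^2/4$.
- If $u_1<t_1$ and $u_2<t_2$, then $u_1+u_2\le\theta+1-j$, which gives $2(u_2-1)+(j-2)\le\theta-3$. So $v\le\theta-1+(j-2)(u_2-1)\le\theta-1+(\theta-3)^2/8$.
- If $t_1\le u_1<\theta$, then $u_2\le t_2+1-j$. So $v\le\theta-1+t_2^2/4$.
- If $u_1\ge\theta$, then $u_2\le t_2-j$. So $v\le k+(t_2-1)^2/4$.

In each column, all four bounds are less than $T$. □

### 3.3 Large Targets

**Lemma 5** (a) *For $k\ge2$, every pair $(T,T-k+2)$ is attainable on the $k$-point scale.*

(b) *The pair $(T,\theta)$ is attainable on the $k$-point scale if $(k,T,\theta)$ is one of*
$$(5,10,8),\ (5,11,9),\ (7,14,10),\ (9,15,10),\ (10,17,11),\ (10,18,12).$$

*Proof* Let $h=k-T+\theta\in\{2,3,4\}$. Let $g=1,2,5$ for $h=2,3,4$, respectively. Write $\nu_1=D+\phi$ with $D$ an integer and $0\le\phi<1$. Note that $D\ge\lceil T/k\rceil$.

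Call a level $a\in\{1,\dots,k\}$ *down* if $N_a(S)=\lfloor\nu_a\rfloor$, and *up* otherwise. It is down with probability $y_a=1-\nu_a+\lfloor\nu_a\rfloor$. Let $B=\sum_a\lfloor\nu_a\rfloor$, and let $b$ be the largest level with $\lfloor\nu_b\rfloor=D$.

For $i\le D$, the best $i$ resources of $S$ have utility $\sum_a\min\{N_a(S),i\}$. For $i=D$, this equals $B$ plus the number of up levels above $b$. So (2) holds if $B\ge\theta$.

Assume $\Delta=\theta-B\ge1$. Since $\sum_a\nu_a\ge T$, and $y_a\ge1-\phi$ for $a\le b$, we have
$$\sum_{a>b}y_a\le h-\Delta-b(1-\phi).\tag{3}$$
In particular, $\Delta\le h-1$. We also have $b\le k-g$. In (a), this follows from $bD\le B<T\le kD$. In (b), it follows from $b\le\lfloor(\theta-1)/\lceil T/k\rceil\rfloor$.

*Case 1: $\Delta+b\ge h$.* This case covers all of (a). The right side of (3) is at most $(h-\Delta)\phi$, and $k-b\ge g\ge\Delta(h-\Delta)$. Choose the $\Delta$ levels above $b$ with the smallest $y_a$. The expected number of down levels among them is at most $\phi$. The cost of $S$ is at most $D$ plus this number, which proves (2).

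*Case 2: $\Delta+b<h$ and $D\ge3$.* Let $s\ge b$ be the largest level with $\lfloor\nu_s\rfloor\ge D-1$. Then $2s+1\le B\le\theta-1$, which gives $s\le k-g$ for each triple in (b). The best $D-1$ resources of $S$ have utility $B-b$ plus the number of up levels above $s$.

Choose the $d=\Delta+b\le g$ levels above $s$ with the smallest $y_a$, and let $U$ count the down levels among them. If $U=0$, the cost is at most $D-1$. Otherwise, it is at most $D+(U-b)^+$. In both cases it is at most $D-1+U$. By (3),
$$\mathbb E\,U\le\frac dg\,(h-d+b\phi).$$
The possible values of $(h,\Delta,b)$ are $(3,1,1)$, $(4,1,1)$, $(4,2,1)$ and $(4,1,2)$. The corresponding bounds are $1+\phi$, $\frac25(2+\phi)$, $\frac35(1+\phi)$ and $\frac35(1+2\phi)$. Each is at most $1+\phi$, which proves (2).

*Case 3: $\Delta+b<h$ and $D=2$.* This is the last case, since $T>k$ in (b). Put $t=h-1\le3$. We claim that every configuration with $j$ resources satisfies
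$$\sum_{a=2}^t\big(2-\min\{N_a,2\}\big)=(t-u_1)^++(t-u_2)^+\le j-2.$$
This is clear if $j\ge2t$. Otherwise $u_1\ge t$, because $T\ge t(2t-1)$. That settles the claim for $j\ge4$. For $j\le3$, the inequality $T-k\ge5$ gives $u_2\ge3$, and the claim follows.

Taking expectations and using (1) gives $\sum_{a=2}^t(2-\min\{\nu_a,2\})\le\phi$. For $a>b$, we have $\nu_a<2$ and $y_a\le2-\nu_a$. Since $b+\Delta\le t$, it follows that $y_{b+1}+\dots+y_{b+\Delta}\le\phi$. We conclude as in Case 1. □

### 3.4 Proof of the Upper Bound in Theorem 2

We need one more pair. By Proposition 1, it cannot be obtained by rounding the configuration LP. Its proof is in Appendix A.

**Lemma 6** *The pair $(9,6)$ is attainable on every scale.*

It suffices to treat $k=5,7,9,10$. Besides the pairs in Lemma 3, Lemmas 4, 5(b) and 6 give the following.

| $k$ | $\rho_k$ | Further attainable pairs | $T_k$ |
|---|---|---|---|
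| 5 | 4/3 | (6,5), (7,6), (9,7), (10,8), (11,9) | 12 |
| 7 | 3/2 | (8,6), (10,7), (11,8), (13,9), (14,10) | 15 |
| 9 | 8/5 | (9,6), (10,7), (12,8), (13,9), (15,10), (17,11), (18,12) | 19 |
| 10 | 5/3 | (9,6), (11,7), (12,8), (13,9), (16,10), (17,11), (18,12) | 20 |

If $1\le\mathrm{OPT}<T_k$, one of these pairs, or one from Lemma 3, has $T\le\mathrm{OPT}\le\rho_k\theta$. If $\mathrm{OPT}\ge T_k$, then $\mathrm{OPT}-k+2\ge\mathrm{OPT}/\rho_k$, and Lemma 5(a) applies. We run these algorithms for all targets $T\le kn$ and return the best allocation. □

## 4 Utilities Have Ratio at Most $c$

We now prove Theorem 3. We may assume that $c$ is rational, at the cost of halving $\alpha$. Let $\lambda\le1/4$ be the absolute constant fixed in Sect. 4.3. Put $\eta=\min\{c-1,1\}$ and $\delta=\lambda\eta/16$. We show how to find an allocation of value at least $1+\lambda\eta/4$ whenever $\mathrm{OPT}\ge c$.

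This suffices. Try polynomially many scalings of the utilities, in geometric progression, so that one of them has $c\le\mathrm{OPT}\le c(1+\lambda\eta/16)$. (If $\mathrm{OPT}=0$, there is nothing to do.) The best allocation found has ratio at most
$$c\,\frac{1+\lambda\eta/16}{1+\lambda\eta/4}\le c\Big(1-\frac{\lambda\eta}{8}\Big)\le c-\frac\lambda8(c-1).$$

### 4.1 Resources and Colors

Let $w_r=\min_pv_{p,r}$ be the *weight* of $r$. Call $r$ *tiny* if $w_r<\delta$, and in that case set $\bar w_r=w_r$. Otherwise, let $\bar w_r$ be the largest number $\delta(1+\delta)^i$, $i\in\mathbb Z$, not exceeding $\min\{w_r,2\}$. Non-tiny resources with equal $\bar w_r$ form a *class*. Call $r$ *fat* if $\bar w_r\ge\lambda$, and *thin* otherwise. Player $p$ *likes* $r$ if $v_{p,r}\ge\frac{c+1}2w_r$, which implies $v_{p,r}\ge w_r+\eta\bar w_r/2$.

Fix disjoint bundles $O_p$ with $v_p(O_p)\ge c$. Each has weight at least 1. We give each bundle a *role*.

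If $w(O_p)\ge1+\eta/8$, shrink $O_p$ to a minimal set with this property and give it the role *free*. Otherwise, let $w'$ be the weight of the resources in $O_p$ that $p$ likes. Then
$$c\le\frac{c+1}2\Big(1+\frac\eta8\Big)+\frac{c-1}2\,w'.$$
Since $(c+1)\eta\le3(c-1)$, we get $w'\ge5/8$. If $O_p$ contains a liked fat resource, its role is the class of one such resource. If not, its role is *thin*.

The *color* of $O_p$ records its role, its number of resources in each class, and its *allowance*. The allowance is the total weight of its tiny resources, rounded down to a multiple of $\delta$. Since $\bar w(O_p)<4$, the number $K$ of possible colors depends only on $\eta$. By enumeration, we may assume that we know the number $m_j$ of bundles of each color $j$. A set, or a fractional set, *fits* a color if it exceeds neither its class counts nor its allowance.

**Lemma 7** *Suppose exactly $m_j$ players are assigned color $j$, for each $j$. Suppose also that they hold disjoint sets $L_p$ of liked resources that fit their colors, with $\bar w(L_p)\ge\lambda$ unless the role is free. Then an allocation of value at least $1+\lambda\eta/4$ can be found in polynomial time.*

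*Proof* Add resources to each $L_p$ until its class counts equal those of its color. Then add tiny resources until its tiny weight is within $\delta$ of the allowance, without exceeding it. The disjoint bundles $O_p$ show that the supply suffices.

A completed bundle has weight at least $\bar w(O)-2\delta\ge\min\{w(O),2\}-4\delta$, where $O$ is one of the fixed bundles of the same color. A player with the free role thus gets at least $1+\eta/8-4\delta$. Any other player gets at least $1-4\delta+\lambda\eta/2$. Both bounds are at least $1+\lambda\eta/4$. □

### 4.2 A Flow Relaxation

Build a network with unit capacities. Each player is a node with supply 1, and each color $j$ is a node with demand $m_j$. Each fat resource $r$ gives an arc $r^-\to r^+$. There are arcs to $r^-$ from the players who like $r$, and arcs from $r^+$ to the colors whose role is the class of $r$. Every player also has an arc to every color whose role is free or thin.

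An arc $e=(p,j)$ into a color with the thin role is a *thin arc*. Let $Q_e$ be the polytope of vectors $z\in[0,1]^R$ that are supported on thin resources liked by $p$, fit $j$, and satisfy $\sum_r\bar w_rz_r=1/2$.

We seek a flow $x$ and vectors $z^e\in Q_e$, for the thin arcs with $x_e>0$, such that $\sum_ex_ez^e_r\le1$ for all $r$. This is a linear program in the variables $x_e$ and $x_ez^e_r$. The bundles $O_p$ give a solution with an integral flow $x^*$. Indeed, if $O_p$ has the thin role, scaling its liked tiny resources down to the allowance leaves liked $\bar w$-weight at least $\frac{5}{8(1+\delta)}-\delta\ge\frac12$.

Solve this LP and fix the vectors $z^e$. Define
$$a(e,f)=\sum_r\bar w_rz^e_rz^f_r\le\tfrac12.$$
The *conflict* of a flow $x$ is the maximum of $\sum_fa(e,f)x_f$ over thin arcs $e$ with $x_e>0$. Initially it is at most $1/2$.

### 4.3 Analysis

We use the following consequence of Harvey's theorem [9, Theorem 2]. There is an absolute constant $H$ with the following property. If a real matrix $V$ has entries in $[-1,1]$, and all its rows and columns have $\ell_1$-norm at most $\Lambda$, where $\Lambda\ge4$, then some sign vector $y$ satisfies $\|Vy\|_\infty\le H\Lambda^{2/3}$. Harvey's proof verifies the local lemma for polynomially many explicit events on independent signs, with all weights below $1/2$. So $y$ can be found in expected polynomial time [14].

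Fix a rational $\Gamma\ge\prod_{t\ge1}(1+4H2^{-t/3})$, and let $\lambda=1/(12+24\Gamma)$.

**Lemma 8** *In expected polynomial time, $x$ can be rounded to an integral flow $\tilde x$ that sends one unit from every player, has conflict at most $\Gamma$, and misses each demand by at most $K$.*

*Proof* Let $2^{t_0}$ be the least power of two that is at least the number of arcs. By flow integrality, we can round every $x_e$ up or down to a multiple of $2^{-t_0}$ while preserving supplies and demands. The conflict is now at most 1. For $t=t_0,\dots,1$, we turn multiples of $2^{-t}$ into multiples of $2^{-t+1}$ as follows.

Call an arc *odd* if $2^tx_e$ is odd. Every node other than a color meets an even number of odd arcs. Pair up the odd arcs at each such node. Ignoring directions, this splits them into closed trails that avoid the colors and trails that meet the colors exactly at their two ends. Each trail contains at most two thin arcs. Pushing $2^{-t}$ units along a trail, in either direction, makes its arcs even. It preserves the capacities and the balance at all nodes other than colors.

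Pair up trails that join the same two distinct colors, leaving at most one unpaired for each pair of colors. Paired trails are always pushed in opposite directions. A *group* is such a pair or any remaining single trail. Whichever direction is chosen for each group, the inflow of a color changes by at most $K2^{-t}$.

Let $\gamma\ge1$ bound the current conflict. Give $V$ a row for each thin arc $e$ with $x_e>0$ and a column for each group $G$. Let $V_{e,G}=\frac12\sum_{f}\pm a(e,f)$, where $f$ ranges over the thin arcs of $G$ and the signs describe one of the two ways of pushing $G$.

A group has at most four thin arcs, so $|V_{e,G}|\le1$. Also, $\sum_{f:x_f>0}a(e,f)\le2^t\gamma$ for every row $e$. Since $a$ is symmetric, all rows and columns have $\ell_1$-norm at most $\Lambda=2^{t+1}\gamma$. Push the groups according to Harvey's signs. The conflict increases by at most
$$2^{1-t}H\Lambda^{2/3}\le4H2^{-t/3}\gamma.$$
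Over all rounds, the conflict stays at most $\Gamma$ and each inflow changes by at most $K$. □

Lemma 7 needs the demands to be met exactly. A bounded number of new thin arcs is enough to achieve this.

**Lemma 9** *Some integral flow meets all supplies and demands and uses, besides thin arcs of $\tilde x$, at most $K^3$ thin arcs, all of which are used by $x^*$.*

*Proof* Decompose $x^*-\tilde x$ into directed trails in the residual network of $\tilde x$. Each trail either is closed and avoids the colors, or meets the colors exactly at its ends. Regard the trails of the second kind as arcs of a multigraph on the $K$ colors.

By Lemma 8, every node of this multigraph has imbalance at most $K$. Hence at most $K^2$ arc-disjoint simple paths account for all the imbalance. Augment $\tilde x$ along their trails, of which there are at most $K^3$. Only the last arc of a trail can be a newly used thin arc. □

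*Proof of Theorem 3* Enumerate the sets $A$ of at most $K^3$ thin arcs not used by $\tilde x$. For each $A$, look for vectors $\hat z^e\in Q_e$, $e\in A$, with $\sum_{e\in A}\hat z^e_r\le1$ for all $r$. Also look for an integral flow that meets all supplies and demands and whose thin arcs belong to $A$ or to $\tilde x$. By Lemma 9, both searches succeed for some $A$.

The flow assigns color $j$ to exactly $m_j$ players. It gives a liked fat resource to each player whose role is a class. It remains to serve the players on thin arcs.

Let $\ell_r=\sum_f\tilde x_fz^f_r$. Give a player on an arc $e\in A$ the fractional set $\hat z^e/2$, whose $\bar w$-weight is $1/4\ge3\lambda$. Give a player on a thin arc $e$ of $\tilde x$ the amount $z^e_r/(2+2\ell_r)$ of each resource $r$. No resource is used more than once in total. By the Cauchy–Schwarz inequality,
$$\sum_r\frac{\bar w_rz^e_r}{2+2\ell_r}\ge\frac{(1/2)^2}{\sum_r\bar w_rz^e_r(2+2\ell_r)}\ge\frac1{4+8\Gamma}=3\lambda.$$

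Apply Lemma 2 and take any family of bundles in the combination. Here each player's laminar family consists of the thin classes, the unions of the $i$ heaviest thin classes, and the sets of the $i$ heaviest tiny resources, for all $i$. The class counts of a color are integers, so they are not exceeded.

By summation by parts, each player loses at most $\lambda$ of non-tiny $\bar w$-weight and at most $\delta$ of tiny weight. If the allowance is exceeded, discard tiny resources until it is not. The remaining tiny weight is within $\delta$ of the allowance, so the loss is still at most $\delta$. Each of these players keeps liked $\bar w$-weight at least $3\lambda-\lambda-\delta\ge\lambda$. Lemma 7 completes the proof. □

## 5 Conclusion

On positive rating scales of three to ten points, the guarantee of over-estimation can be improved to $\rho_k$, and no further unless P = NP. For a general fixed ratio $c>1$, it can always be improved, but our bounds $2c/(c+1)$ and $c-\alpha(c-1)$ do not match. Our results do not address instances with zero utilities.

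Two questions remain. Is $\rho_k$ also the threshold for $k\ge11$? Is $2c/(c+1)$ the threshold for instances of ratio at most $c$? For large $k$ and $c$, Proposition 1 shows that a positive answer cannot come from rounding the configuration LP.

## Appendix A: Proof of Lemma 6

Let $\theta=6$ and $\mathrm{OPT}\ge9$. By Sect. 3.1, it suffices to find disjoint sets of total cost at most $n$.

### A.1 The Local Search

A *state* is a family of disjoint sets $W_p$, one per player, each of which is plain or special. A *plain* set has at most one resource. A *special* set has two or three resources, each worth exactly 3 to $p$, so its cost is 2. Define
$$\Phi_p(W_p)=\begin{cases}\mathrm{cost}_p(W_p)&\text{if $W_p$ is plain},\\3.02&\text{if }|W_p|=2,\\2.94&\text{if }|W_p|=3,\end{cases}\qquad\Phi(W)=\sum_p\Phi_p(W_p).$$
A single resource worth 3 has potential 4, and the empty set has potential 6.

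Let $L=1800$. Two states are *neighbors* if there are at most $3L+1$ players whose set changes and is special in at least one of the two states. Start with empty sets, and move to a neighbor of smaller potential for as long as one exists.

A best neighbor can be found in polynomial time: enumerate its special sets, and choose its plain sets by minimum-cost bipartite matching. The potential is a multiple of $0.02$ in $[0,6m]$, so there are $O(m)$ moves. Let $W$ be the final state, and let $\sigma$ be its number of special sets.

### A.2 A Family of Moves

Take an allocation of value at least 9. If the bundle of $p$ consists of three resources worth 3 each, let $O_p$ be this bundle. Otherwise, let $O_p$ consist of its best resource. In the second case, $\mathrm{cost}_p(O_p)$ is at most the size $j$ of the bundle. Indeed, a larger cost implies $u_1\le6-j$, and then $9\le ju_1\le j(6-j)$ forces three resources worth 3 each. Let $\tau$ be the number of special sets $O_p$.

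Choose an *anchor* in each nonempty $W_p$. Form a digraph $G$ on the players, with an arc $p\to q$ if the anchor of $p$ lies in $O_q$. Loops are allowed. Out-degrees are at most 1, and the in-degree of $q$ is at most $|O_q|\le3$. Call $p$ *marked* if $W_p$ or $O_p$ is special. By a component we mean a weakly connected component.

We delete at most $(\sigma+\tau)/300$ arcs so that every component has at most $L$ marked players. Consider a component with $M>L$ marked players. It has at most one cycle, and we delete an arc of that cycle if it exists. What remains is a rooted tree with at most three children per node. Repeatedly cut off a minimal rooted subtree with at least 600 marked players. Each such subtree has at most $L$ marked players. This deletes at most $1+M/600\le M/300$ arcs. Call the tails of the deleted arcs *exposed*.

Next, independently for each special $O_q$, keep it with probability $1/2$, and otherwise discard one of its resources uniformly at random. Call the resulting state $O'$. Each special $O_q$ now has expected potential $2.98$, so
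$$\mathbb E\,\Phi(O')\le n-0.02\,\tau.\tag{A.1}$$
Also delete the arcs whose anchors were discarded.

For each component $Y$ of the remaining digraph, let $O'(Y)=\bigcup_{q\in Y}O'_q$. Define a state $W^Y$ in which each $q\in Y$ holds $O'_q$ and each $p\notin Y$ holds $W_p\setminus O'(Y)$.

We have $|O'(Y)|\le|Y|+2L$. Since $Y$ is connected, at least $|Y|-1$ of these resources are anchors of players in $Y$. So at most $2L+1$ players outside $Y$ are affected, and $W^Y$ is a neighbor of $W$. Summing $\Phi(W^Y)-\Phi(W)\ge0$ over all $Y$ gives
$$\sum_p\big(\Phi_p(W_p)-\mathrm{loss}_p\big)\le\Phi(O'),\tag{A.2}$$
where
$$\mathrm{loss}_p=\sum_{Y\not\ni p}\big(\Phi_p(W_p\setminus O'(Y))-\Phi_p(W_p)\big).$$

### A.3 Bounding the Losses

Each resource lies in at most one set $O'(Y)$. It follows from the values of $\Phi_p$ that $\mathrm{loss}_p\le5$ for every player.

Suppose $p$ is not exposed. Then no component other than its own takes its anchor. So $\mathrm{loss}_p=0$ if $W_p$ is plain, and $\mathrm{loss}_p\le0.98$ if $|W_p|=2$. If $|W_p|=3$, let $r$ and $r'$ be its two non-anchor resources. The loss is at most $1.06$ if one component takes both, and at most $0.16$ otherwise.

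We claim that one component takes both with probability at most $5/6$. We may assume that $r\in O_{q_0}$ for some $q_0$. Start at $q_0$ and follow the arcs of the original digraph $G$ while the current player $q$ has a plain set $O_q$.

If $O_{q_0}$ is plain, then $q_0$ has no incoming arc, since $r$ is not an anchor. Every later player $q$ on the walk with plain $O_q$ has only the incoming arc from its predecessor. So the walk repeats no player. The plain sets $O_q$ on the walk contain only $r$ and anchors, and in particular do not contain $r'$.

If the walk stops without meeting a special set, it is an entire component of $G$, and the claim follows. Otherwise, it enters a special set $O_q$ through some resource $x$, where $x=r$ if $q=q_0$. With probability $1/6$, the resource $x$ is discarded. In that event, either $r$ is not taken at all, or the component that takes it lies within the part of the walk before $q$. This proves the claim.

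Hence $\mathbb E\,\mathrm{loss}_p\le(5\cdot1.06+0.16)/6=0.91$ when $|W_p|=3$. Every unexposed player with a special set $W_p$ therefore satisfies
$$\Phi_p(W_p)-\mathbb E\,\mathrm{loss}_p\ge2.03>\mathrm{cost}_p(W_p)+0.02.$$
Take expectations in (A.2), charge 5 for each exposed player, and use (A.1). This gives
$$\sum_p\mathrm{cost}_p(W_p)+0.02\,\sigma-\frac{5(\sigma+\tau)}{300}\le n-0.02\,\tau.$$
Since $5/300<0.02$, the total cost of $W$ is at most $n$. □
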